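\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{cor}{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\median}{median}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\eps}{\epsilon}
\newcommand{\va}{\mathbf{a}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\ex}{\mathbf{e}}

\begin{document}

\title{Pan-private Distinct Counts with Deletions:\\ When Memory Is Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that updates $(i_t,d_t)$ arrive one at a time, each adding a positive or negative integer to the count of one of $m$ users, and that no count ever exceeds $Z$ in absolute value. An algorithm is \emph{$\eps$-pan-private} if it protects each user against an intruder who sees one copy of its memory as well as its output. Mir, Muthukrishnan, Nikolov and Wright were the first to study pan-private estimation of the number $D$ of nonzero counts in this setting. They showed that extra memory does not remove the error.

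We determine how much memory the problem needs. To output $(1\pm\alpha)D\pm\beta$ with probability $1-\delta$,
\[
\Theta\left(\frac{\log(1/\delta)}{\alpha^2\eps^2}\cdot\log\frac{\alpha m}{\beta}\cdot\min\Bigl\{\log Z,\ \log\frac1\alpha+\log\log Z\Bigr\}\right)
\]
bits are necessary and sufficient. This holds for additive errors as small as $\beta=O(\log(1/\delta)/(\alpha\eps^2))$, which depends on neither $m$ nor $Z$. The algorithm is an efficient linear sketch with noisy modular counters. The lower bound applies to all algorithms, uses streams of length at most $mZ$, and extends to approximate privacy. It shows that the costs of privacy, confidence, deletions and large counts multiply. It also contains a factor $\log(1/\alpha)$ that is absent from the lower bounds for the non-private problem.
\end{abstract}

\section{Introduction}

Let $S_t=(i_1,d_1),\ldots,(i_t,d_t)$ be a log of updates, where each $i_j$ is the ID of one of $m$ users and each $d_j$ is an integer. For example, the log may record deposits and withdrawals. The count $a_i$ of user $i$ is the sum of that user's updates, and the \emph{distinct count} $D$ is the number of users with $a_i\neq0$. We assume $|a_i|\le Z$ at all times. We want an estimate that is within $\alpha D+\beta$ of $D$ with probability $1-\delta$.

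Differential privacy~\cite{DMNS} limits what the estimate reveals about a user. \emph{Pan-privacy}, due to Dwork et al.~\cite{dwork-pan}, puts the same limit $\eps$ on the estimate together with a copy of the memory taken at an unannounced moment. Dwork et al.\ gave a distinct count algorithm for positive updates.

Mir et al.~\cite{MMNW} brought sketches and negative updates to this model. Their main theorem asserts an estimate with $\beta$ polynomial in $\log m$, $\log(1/\delta)$ and $1/\eps$, obtained from $O(\alpha^{-2}\log(1/\delta))$ real-valued counters. As reported in~\cite{PS}, the sensitivity analysis behind it has an error. The conference version~\cite{MMNW11} repairs this with the exponential mechanism, at a large cost in time. Pagh and Stausholm~\cite{PS} later gave an efficient private sketch for counts taken modulo $2$. For $\delta=1/m$ it has $O(\alpha^{-2}\eps^{-2}\log^2m)$ bits and $\beta=O(\alpha^{-2}\eps^{-2}\log m)$, and it assumes fully random hash functions. Hehir et al.~\cite{HTC} gave a practical private sketch for positive updates.

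The lower bounds in this line of work concern error. Purely additive error must be $\Omega(\sqrt m)$~\cite{MMNW}, and more precisely $\Omega(\sqrt{m/\eps})$~\cite{BCJM}. Memory lower bounds for private algorithms have been proved in other settings: under cryptographic assumptions~\cite{DSWZ}, and for distinct counts released after every update~\cite{ELM}. Without privacy, and for constant $\delta$, Kane et al.~\cite{KNW} use $O(\alpha^{-2}\log m\,(\log(1/\alpha)+\log\log Z))$ bits, and Woodruff and Yang~\cite{WY} show that $\Omega(\alpha^{-2}\log m\log\log Z)$ bits are needed. (In those two papers $Z$ is the length of the stream times the size of the largest update.) This leaves several questions.
\begin{itemize}
\item Mir et al.\ ask whether pan-privacy can force an algorithm to use more resources. Must the memory for distinct counts with deletions grow like $1/\eps^2$?
\item If so, is this cost added to the costs of deletions and large counts, or multiplied by them?
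\item Can one efficient algorithm be optimal in both memory and additive error?
\end{itemize}

\paragraph{Our Contributions}
We answer these questions in the single-intrusion turnstile model of~\cite{MMNW}. Throughout, let
\[
K=\frac{\ln(1/\delta)}{\alpha^2\eps^2},\qquad
\lambda=\min\Bigl\{\log Z,\ \log\frac1\alpha+\log\log Z\Bigr\}.
\]
\begin{itemize}
\item \emph{Upper Bound}. For every $\beta$ from a constant times $\alpha K$ up to $\alpha m/16$, we give an $\eps$-pan-private algorithm that uses $O(K\lambda\log(\alpha m/\beta))$ bits. Compared with the main theorem of~\cite{MMNW}, the additive error no longer depends on $m$. Compared with~\cite{PS}, it is smaller by a factor $1/\alpha$, the counts are integers, and the hash functions are explicit.

\item \emph{Lower Bound}. In the same range, every $\eps$-pan-private algorithm needs $\Omega(K\lambda\log(\alpha m/\beta))$ bits. This is our main technical result. For example, let $\delta$ be constant, $Z\ge1/\alpha$ and $\beta/\alpha\le m^{0.99}$. Then the optimal memory is $1/\eps^2$ times the full upper bound of Kane et al., including the $\log(1/\alpha)$ term that the lower bound of~\cite{WY} does not reach. For small $\eps$, the same proof shows that $\beta=\Omega(\alpha K)$, so our algorithm is optimal in both respects at once.
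\end{itemize}

Some comments: (1) The lower bound lets the algorithm be nonlinear, and gives it a clock and public random bits for free. (2) Our algorithm needs few random bits. Storing them does not change its memory bound when $\beta/\alpha\le m^{0.99}$. (3) The proof of the $\log(1/\alpha)$ term uses negative counts, which the model of~\cite{MMNW} allows. The rest of the lower bound holds even if counts stay nonnegative. (4) We have not optimized constants, and those in the upper bound are very large.

\paragraph{Map.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} proves the upper and lower bounds. Section~\ref{sec:ext} treats approximate privacy and nonnegative counts, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and Notation}

An \emph{update} is a pair $(i,d)\in[m]\times\mathbb Z$. The \emph{state vector} $\va$ of a sequence of updates has entries $a_i=\sum_{j:i_j=i}d_j$, and $D=|\{i:a_i\ne0\}|$. A stream is \emph{$Z$-bounded} if $\|\va\|_\infty\le Z$ after every prefix.

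An algorithm with \emph{$s$ bits of memory} is in one of at most $2^s$ states between updates. It may use the current time, fresh private coins at each step, and a string $\omega$ of public coins chosen independently of the input. Initialization, each update and the final query are atomic steps. The algorithm is \emph{$(\alpha,\beta,\delta)$-accurate} if, on every $Z$-bounded stream, its output $\tilde D$ satisfies $|\tilde D-D|\le\alpha D+\beta$ with probability at least $1-\delta$. We assume throughout that
\[
Z\ge6,\qquad 0<\alpha\le10^{-3},\qquad 0<\eps\le1,\qquad 0<\delta\le1/3 .
\]

We write $\log$ for the binary logarithm, and $\ex(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Entropy $H$, mutual information $I$ and divergence $\KL$ are measured in nats. For a distribution $P$ on $\mathbb Z_N$, let $\hat P(j)=\sum_bP(b)\ex(jb/N)$, and let $U$ be the uniform distribution. We use the standard relations
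\begin{equation}\label{eq:chi}
\KL(P\|U)\le\chi^2(P):=\frac1N\sum_b\bigl(NP(b)-1\bigr)^2=\sum_{j\ne0}|\hat P(j)|^2
\end{equation}
and, from Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
|\hat P(j)|^2\le\min\{1,\,2\KL(P\|U)\}\qquad(j\ne0).
\end{equation}

\subsection{Differential Privacy and Pan-privacy}

Two streams are \emph{neighbors} if, for some IDs $i$ and $j$, one is obtained from the other by changing $i$ to $j$ in some of the updates.

\begin{defn}[\cite{DMNS}]
A randomized function $f$ is $(\eps,\zeta)$-differentially private if $\Pr[f(S)\in Y]\le e^\eps\Pr[f(S')\in Y]+\zeta$ for all $Z$-bounded neighbors $S,S'$ and all events $Y$.
\end{defn}

\begin{defn}[\cite{dwork-pan}]
An algorithm is $(\eps,\zeta)$-pan-private if, for every time $t$, the triple consisting of $\omega$, the memory at time $t$ and the final output is $(\eps,\zeta)$-differentially private. It is $\eps$-pan-private if this holds with $\zeta=0$.
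\end{defn}

In~\cite{MMNW}, neighboring prefixes may also differ by reordering and splitting of updates. Our lower bounds need only the narrower relation above. Our algorithm is private for the wider one too (Lemma~\ref{lem:priv}).

\section{Distinct Count Estimation}\label{sec:main}

This section proves the following theorem. Its two halves are Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, whenever $C\alpha K\le\beta\le\alpha m/16$, the least memory of an $\eps$-pan-private, $(\alpha,\beta,\delta)$-accurate algorithm is $\Theta(K\lambda\log(\alpha m/\beta))$ bits.
\end{theorem}

\subsection{Prior Approach Without Privacy}

Kane et al.~\cite{KNW} sample IDs at geometrically decreasing rates, called \emph{levels}, and hash the IDs of each level into counters. A counter holds a random linear combination of its counts modulo a random prime. At a level where a constant fraction of the counters is empty, that fraction gives an estimate of $D$. We keep this layout. To limit the number of random bits we use two known tools.

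\begin{fact}[\cite{BR}]\label{fact:BR}
Let $R\ge4$ be even, and let $X$ be a sum of $R$-wise independent variables in $[0,1]$, with mean $\mu$. Then $\Pr[|X-\mu|\ge z]\le8\bigl((R\mu+R^2)/z^2\bigr)^{R/2}$ for all $z>0$.
\end{fact}

\begin{fact}[\cite{AGHP}]\label{fact:bias}
Let $\mathbb F$ be a finite extension of $\Fp$. Choose $x,x'\in\mathbb F$ uniformly and independently, and put $c_i=\Tr(x'x^i)\in\Fp$ for $i\in[m]$. Then $|\E\,\ex(\langle w,c\rangle/p)|\le m/|\mathbb F|$ for every nonzero $w\in\Fp^m$.
\end{fact}

The second fact holds because $\langle w,c\rangle$ is uniform given $x$, unless $x$ is a root of the nonzero polynomial $\sum_iw_ix^i$.

\subsection{Pan-Private Algorithm}

Three changes make the sketch pan-private without wasting memory. First, each counter starts at a slightly biased random value, a modular form of the randomized response used in~\cite{dwork-pan,PS}. Second, independent repetitions would divide the privacy budget, so we take a median over disjoint groups of IDs, as in sample-and-aggregate~\cite{NRS}. Third, we cannot afford a union bound over the noisy levels, so we find the right level with a cumulative-sum test.

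\paragraph{Parameters.}
Let $\sigma=c_0\alpha$, where $c_0$ is a small absolute constant, and let $\gamma=1/\lceil10/\eps\rceil$. Let $B$ and $R$ be the least powers of two with $B\ge(\sigma\gamma)^{-2}$ and $R\ge24\ln(1/\delta)$. Let $B'$ be the largest power of two with $RB'\le\beta/\alpha$. Since $RB=O(K)$, taking $C$ large ensures $B'\ge B$ and $R\le m$. Put
\[
L=\lceil\log(1024\,\alpha m/\beta)\rceil,\qquad \pi_\ell=2^{-\ell}/B'\quad(\ell\in[L]).
\]
Since $RB'\ge\beta/(2\alpha)$, we have $2^LB'\ge512m/R\ge256(m/R+1)$.

\paragraph{Public coins.}
An $R$-wise independent uniform hash function divides the IDs into $R$ groups. Each group independently draws the following.
\begin{itemize}
\item An odd prime $p$. If $\lambda=\log Z$, it is a fixed prime in $(Z,2Z]$. Otherwise it is uniform among the first $\lceil(\log Z)/\sigma\rceil$ odd primes. In both cases $\log p=O(\lambda)$.
\item A $\nu$-wise independent hash function $h$, where $\nu=O(\log B)$ is at least $2$ and satisfies $2^\nu/\nu!\le1/B$. It sends an ID to each counter $(\ell,j)\in[L]\times[B]$ with probability $\pi_\ell$, and discards the ID with the remaining probability.
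\item Multipliers $c_i$ as in Fact~\ref{fact:bias}, where $|\mathbb F|$ is the least power of $p$ that is at least $mLp^2B^2$.
\end{itemize}

\paragraph{Noise.}
For $z\in\Fp$, let $\psi(z)\in\{-1,0,1\}$ be the sign of the representative of $z$ in $(-p/2,p/2)$. Let $\mathcal N_p$ be the distribution that gives $z$ probability $(1+\gamma\psi(z))/p$. The mean of $\psi$ is $0$ under the uniform distribution, and is $\gamma_p:=\gamma(p-1)/p\ge2\gamma/3$ under $\mathcal N_p$.

\begin{algorithm}[ht]
\caption{Pan-private estimate of $D$}\label{alg}
\begin{algorithmic}
\STATE in every group, draw each counter $z_{\ell,j}$ independently from $\mathcal N_p$, using private coins
\FORALL{updates $(i,d)$}
\STATE in the group of $i$, unless $h$ discards $i$, set $z_{h(i)}\leftarrow z_{h(i)}+c_id\pmod p$
\ENDFOR
\FORALL{groups $g$}
\STATE draw independent integers $y_1,\ldots,y_L$ with $\Pr[y_\ell=y]\propto e^{-\gamma|y|}$, using private coins
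\STATE $Y_\ell\leftarrow\bigl(y_\ell+\sum_j\psi(z_{\ell,j})\bigr)/(B\gamma_p)$ for each $\ell\in[L]$
\STATE let $\hat\ell\in[L]$ maximize $G(\ell)=\sum_{\ell'<\ell}(1/2-Y_{\ell'})$
\STATE $\ell^\circ\leftarrow\min\{\hat\ell+1600,\,L\}$
\STATE $\tilde D_g\leftarrow\ln\bigl(\max\{Y_{\ell^\circ},1/4\}\bigr)/\ln(1-\pi_{\ell^\circ})$
\ENDFOR
\STATE return $\tilde D=R\cdot\median_g\tilde D_g$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
If $C\alpha K\le\beta\le\alpha m/16$, then Algorithm~\ref{alg} is $\eps$-pan-private and $(\alpha,\beta,\delta)$-accurate, and it uses $O(K\lambda\log(\alpha m/\beta))$ bits of memory. Its public coins can be stored in $O\bigl(\log\frac1\delta\,(\log\frac1{\alpha\eps}\log m+\lambda)\bigr)$ bits.
\end{theorem}

The proof uses Claim~\ref{claim:occ} and Lemmas~\ref{lem:priv}--\ref{lem:group}. We begin with privacy.

\begin{lemma}\label{lem:priv}
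Fix the public coins. Suppose that the state vectors of two streams agree outside two fixed IDs, both at the intrusion and at the query. Then the probabilities that the two streams give to any event on the exposed memory and the output differ by a factor of at most $e^\eps$.
\end{lemma}

\begin{proof}
Each ID affects at most one counter. So the two exposed tables are shifts of the initial noise by vectors that differ in at most two counters. The probabilities of any one table therefore differ by a factor of at most $((1+\gamma)/(1-\gamma))^2\le e^{5\gamma}$.

Given the exposed table, the two final tables are determined, and they differ in at most two counters. The vectors of sums $\sum_j\psi(z_{\ell,j})$, over all groups and levels, then differ by at most $4$ in $\ell_1$ norm. Because of the fresh noise $y_\ell$, the conditional output probabilities differ by a factor of at most $e^{4\gamma}$. Finally, $9\gamma\le\eps$.
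\end{proof}

For accuracy, fix the partition into groups, and consider a group with $D_g\le2^LB'$ nonzero counts. Fix its prime $p$ as well. Call an ID of the group \emph{live} if its final count is nonzero modulo $p$, and let $D'$ be the number of live IDs. A counter is \emph{empty} if $h$ sends no live ID to it. Let $E_\ell$ be the fraction of empty counters at level $\ell$, and put
\[
\mu_\ell=\pi_\ell D',\qquad\phi_\ell=(1-\pi_\ell)^{D'},\qquad\ell^*=\min\{\ell\in[L]:\mu_\ell\le1\}.
\]
The constants hidden in the error bounds below do not depend on $c_0$.

\begin{claim}\label{claim:occ}
With probability at least $0.98$, both of the following hold:
\begin{enumerate}
\item[(a)] $\sum_{\ell<\ell^*}E_\ell+\sum_{\ell\ge\ell^*}(1-E_\ell)\le400$;
\item[(b)] $|E_\ell-\phi_\ell|=O(\sigma)$ for every level $\ell$ with $\ell^*\le\ell\le\ell^*+3200$.
\end{enumerate}
\end{claim}

\begin{proof}
A counter at level $\ell$ is nonempty with probability at most $\mu_\ell$. By Chebyshev's inequality, it is empty with probability at most $1/\mu_\ell$. Summing two geometric series shows that the left side of (a) has mean at most $4$. So (a) holds with probability at least $0.99$.

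For (b), take a set of one or two counters at a level $\ell\ge\ell^*$. The probability that all of them are empty lies between the inclusion--exclusion sums truncated at orders $\nu-1$ and $\nu$. These sums are the same as for a fully random $h$, and they differ by at most $(2\mu_\ell)^\nu/\nu!\le1/B$. For a fully random $h$, the variable $E_\ell$ has mean $\phi_\ell$, and its variance is at most $1/B$ because $(1-2\pi_\ell)^{D'}\le\phi_\ell^2$. Hence, for our $h$, we have $\E(E_\ell-\phi_\ell)^2\le4/B\le4\sigma^2$. Markov's inequality and a union bound over $3201$ levels give (b) with probability at least $0.99$.
\end{proof}

Let $\Delta_\ell=Y_\ell-E_\ell$. A \emph{window} is a nonempty interval of levels that starts at $\ell^*$ or ends at $\ell^*-1$. There are $L$ windows, and at most two of each length.

\begin{lemma}\label{lem:window}
For every fixed $h$, with probability at least $0.99$, the average of $\Delta_\ell$ over every window has absolute value $O(\sigma)$.
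\end{lemma}

\begin{proof}
Let $\Psi$ be the sum, over all windows, of the fourth power of this average. By Markov's inequality it suffices to show that $\E\Psi=O(\sigma^4)$.

Suppose first that the multipliers are independent and uniform. Then the final counters are independent. The empty ones have law $\mathcal N_p$ and the others are uniform. So the $\Delta_\ell$ are independent, have mean zero, and satisfy
\[
\E\Delta_\ell^4=O\left(\frac{B^2+\gamma^{-4}}{(B\gamma)^4}\right)=O(\sigma^4).
\]
The average over a window of length $w$ thus has fourth moment $O(\sigma^4/w^2)$. Summing over $w$ gives $\E\Psi=O(\sigma^4)$.

We now pass to the actual multipliers. Fix the private coins, so that $\Psi$ is a function of $c\in\Fp^m$. For such a function, let $\|\cdot\|_*$ be the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative. By Fact~\ref{fact:bias}, the change of multipliers moves the mean of $\Psi$ by at most $\|\Psi\|_*/(Lp^2B^2)$.

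Each $\psi(z_{\ell,j})$ is $\psi$ applied to an affine function of $c$, so its norm is at most $\sqrt p$ by Cauchy--Schwarz and Parseval. Therefore $\|\Delta_\ell\|_*\le1+(\sqrt p+|y_\ell|/B)/\gamma_p$. Averaging over the private coins gives $\E\|\Psi\|_*=O(Lp^2\gamma^{-4})$. The mean of $\Psi$ thus moves by $O(\gamma^{-4}B^{-2})=O(\sigma^4)$.
\end{proof}

\begin{lemma}\label{lem:group}
If $D_g\le2^LB'$, then $|\tilde D_g-D_g|=O(\sigma(D_g+B'))$ with probability at least $0.96$ over all the coins of the group.
\end{lemma}

\begin{proof}
A nonzero count has at most $\log Z$ prime divisors, and none of them exceeds $Z$. So $\E(D_g-D')\le\sigma D_g$, and $D_g-D'\le100\sigma D_g$ with probability at least $0.99$. Assume this event and those of Claim~\ref{claim:occ} and Lemma~\ref{lem:window}. For small $c_0$, every window average is at most $1/4$ in absolute value.

Let $\ell$ be a level at distance $w$ from $\ell^*$. The difference $G(\ell^*)-G(\ell)$ is a sum over a window of length $w$. Its terms are $1/2-E_{\ell'}-\Delta_{\ell'}$ if $\ell<\ell^*$, and $1/2-(1-E_{\ell'})+\Delta_{\ell'}$ if $\ell>\ell^*$. In both cases
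\[
G(\ell^*)-G(\ell)\ge w/2-400-w/4,
\]
which is positive for $w>1600$. Hence $\ell^*\le\ell^\circ\le\ell^*+3200$.

Now $\Delta_{\ell^\circ}$ is a window sum, or a difference of two window sums, of bounded length. So $|Y_{\ell^\circ}-\phi_{\ell^\circ}|=O(\sigma)$. Also $\phi_{\ell^\circ}\ge4^{-\mu_{\ell^\circ}}\ge1/4$, and $\ln$ is $4$-Lipschitz on $[1/4,\infty)$. It follows that
\[
|\tilde D_g-D'|=O(\sigma/\pi_{\ell^\circ})=O(\sigma/\pi_{\ell^*}).
\]
Finally, $1/\pi_{\ell^*}=2B'$ if $\ell^*=1$, and $1/\pi_{\ell^*}<2D'$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Privacy follows from Lemma~\ref{lem:priv}. The memory consists of $RLB$ counters of $O(\lambda)$ bits each. With polynomial hashing, the partition takes $O(R\log m)$ bits to describe, and the public coins of each group take $O(\nu\log m+\lambda)$ bits.

Call a group \emph{balanced} if $|D_g-D/R|\le128(\sqrt{D/R}+1)$. If more than $R/8$ groups are unbalanced, then some $R/16$ of them deviate in the same direction. Their total is then more than $8(\sqrt{RD}+R)$ from its mean. By Fact~\ref{fact:BR} and a union bound over sets of groups, this has probability at most $2^R\cdot8\cdot8^{-R}\le\delta/2$.

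A balanced group has $D_g\le256(D/R+1)\le2^LB'$, so Lemma~\ref{lem:group} applies to it. Given the partition, the groups are independent. By Hoeffding's inequality, the conclusion of the lemma fails for more than $R/4$ balanced groups with probability at most $\exp(-2\cdot0.21^2R)\le\delta/2$. So with probability at least $1-\delta$, at least $5R/8$ groups satisfy
\[
|R\tilde D_g-D|=O\bigl(\sigma(D+RB')+\sqrt{RD}+R\bigr)=O\bigl(\sigma(D+RB')\bigr).
\]
The last step uses $\sqrt{RD}\le\sigma D+R/\sigma$ and $B'\ge\sigma^{-2}$. The median obeys the same bound. Since $RB'\le\beta/\alpha$, this bound is at most $\alpha D+\beta$ for small $c_0$.
\end{proof}

An update changes at most one counter. Finding that counter and its multiplier takes $O(R+\nu+\log m)$ operations on field elements of $O(\log m+\lambda)$ bits.

\subsection{Lower Bounds}\label{sec:LB}

We split the count of each user among many phases of the stream. The last phase then sends a value that is either independent of the earlier shares or slightly correlated with their sum. An accurate algorithm must tell which. We show that the evidence supplied by one user is bounded by a \emph{product} of three terms:
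\begin{itemize}
\item $\alpha^2$, from the size of the correlation;
\item $\eps^2$, because the memory after the first phase is private;
\item the information retained about that user in the other phases, divided by $\lambda$.
\end{itemize}
The division by $\lambda$ is the delicate part. An algorithm that retains few bits about most shares learns little about the fine position of their sum beyond its residue modulo a small number. We choose a correlation that is invisible modulo every small number.

We build on several earlier ideas. The product structure of transcripts is standard in information complexity~\cite{BJKS}. McGregor et al.~\cite{MMPRTV} use the fact that a private message leaves each input coordinate nearly uniform. Hadar et al.~\cite{HLPS} bound the divergence between correlated and independent inputs by the information communicated. The use of two-point mixtures to smooth a sum is due to Viola~\cite{Viola}. Woodruff and Yang~\cite{WY} apply it to distinct counts, and they too cancel part of the stream to gain a factor $\log m$. What we add is the product bound of Lemma~\ref{lem:product}, and the projection that produces the term $\log(1/\alpha)$.

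\paragraph{Correlations That Small Moduli Cannot See}
A \emph{gadget} is one of the following choices of integers $Q,\Lambda,N,k$.
\[
\begin{array}{c|cccc}
 & Q & \Lambda & N & k\\ \hline
\text{type 0} & 2 & 1 & 2 & 0\\
\text{type 1} & \text{any }Q\ge16 & Q! & 2 & (3\Lambda N^2Q^2)^2\\
\text{type 2} & \text{any }Q\ge16 & 1 & Q^4 & (3\Lambda N^2Q^2)^2
\end{array}
\]
Type 1 will give the term $\log\log Z$, type 2 the term $\log(1/\alpha)$, and type 0 covers bounded $\lambda$.

Index $\mathbb R^N$ by $b\in\{0,\ldots,N-1\}$. For types 1 and 2, let $V\subseteq\mathbb R^N$ be the span of the vectors $(f(\Lambda b))_b$, where $f:\mathbb Z\to\mathbb R$ has a period of at most $Q$. For type 0, let $V$ be the space of constant vectors. Let $T$ be the matrix of the orthogonal projection onto $V^\perp$. It is symmetric, its entries lie in $[-1,1]$, and its rows sum to zero.

\begin{lemma}\label{lem:proj}
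For every $b$ and every real $\theta$,
\[
T(b,b)\ge\frac12\qquad\text{and}\qquad\Bigl|\sum_{b'}T(b,b')\,\ex(\theta b')\Bigr|\le5 .
\]
\end{lemma}

\begin{proof}
For types 0 and 1, $V$ consists of the constant vectors in $\mathbb R^2$. So $T$ has diagonal entries $1/2$ and off-diagonal entries $-1/2$, and both claims hold.

For type 2, let $\mathcal F$ be the set of rationals in $[0,1)$ with denominator at most $Q$. There are at most $Q^2$ of them, and they are at least $Q^{-2}$ apart modulo $1$. The complex span of $V$ is the column space of the matrix $\Phi=(\ex(\xi b))_{b,\xi}$, where $\xi\in\mathcal F$. Recall that $|\sum_{b<N}\ex(\theta b)|\le1/(2\|\theta\|)$, where $\|\theta\|$ is the distance from $\theta$ to $\mathbb Z$. So $\Phi^*\Phi$ has diagonal entries $N$, and the absolute values of the other entries in a row sum to at most $Q^4/2=N/2$. It is therefore invertible, and its inverse has $\ell_\infty\to\ell_\infty$ norm at most $2/N$.

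The projection onto $V$ is $\Phi(\Phi^*\Phi)^{-1}\Phi^*$. Hence, for each fixed $b$, there are coefficients $w_\xi$ with $|w_\xi|\le2/N$ such that
\[
T(b,b')=\mathbf 1[b'=b]-\sum_{\xi\in\mathcal F}w_\xi\,\ex(\xi b').
\]
This gives $T(b,b)\ge1-2Q^2/N\ge1/2$. At most one $\xi$ has $\|\xi+\theta\|<1/(2Q^2)$, and every other $\xi$ has $|\sum_{b'}\ex((\xi+\theta)b')|\le Q^2$. So the sum in the statement has absolute value at most $1+(2/N)(N+Q^4)=5$.
\end{proof}

Write an integer $X$ as $X=o+\Lambda b$, where $b=\lfloor X/\Lambda\rfloor\bmod N$. We call $o$ the \emph{base} of $X$ and $b$ its \emph{digit}. The integers with base $o$ are $o,o+\Lambda,\ldots,o+\Lambda(N-1)$.

\begin{lemma}\label{lem:smooth}
Let $x^1,\ldots,x^k$ be independent variables on $\{0,\ldots,Q-1\}$. Let $d_j=\ln Q-H(x^j)$, and let $\bar d$ be the average of the $d_j$, with $\bar d=0$ if $k=0$. Let $o$ and $b$ be the base and the digit of $X=\sum_jx^j$, and put
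\[
\Gamma(o)=\sup_\theta\Bigl|\sum_{b,b'}\Pr[b\mid o]\,T(b,b')\,\ex(\theta b')\Bigr| .
\]
Then $\E\,\Gamma(o)^2\le25\min\{1,\ 8\bar d/\ln Q+2/Q\}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:proj} gives $\Gamma\le5$. This settles type 0 and the case $\bar d\ge(\ln Q)/8$. In the remaining case, at least $k/2$ of the variables have $d_j<(\ln Q)/4$. None of these has an atom of mass greater than $1/2$, since that would imply $H(x^j)\le\ln2+\frac12\ln Q\le\frac34\ln Q$. So the two most likely values of each have mass at least $1/(2Q)$ apiece. By the pigeonhole principle, there is a $q\in\{1,\ldots,Q-1\}$ such that these two values differ by $q$ for $k'\ge k/(2Q)$ of the variables.

Each of these $k'$ variables can be sampled as follows. With probability $1/Q$, toss a fair coin to choose between its two values. Otherwise, sample from the residual distribution. The number $J$ of coins tossed has law $\mathrm{Bin}(k',1/Q)$, so $\E[1/(J+1)]\le Q/k'\le2Q^2/k$. Given everything except the outcomes of the coins, $X$ is a constant plus $q\cdot\mathrm{Bin}(J,1/2)$. The $\ell_1$ distance between $\mathrm{Bin}(J,1/2)$ and its shift by one is twice its largest atom, which is at most $2/\sqrt{J+1}$ in all. If $P$ is the law of $X$, convexity and Jensen's inequality give
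\[
\sum_{z\in\mathbb Z}|P(z+q)-P(z)|\le\frac{3Q}{\sqrt k}=\frac1{\Lambda N^2Q}.
\]

For a digit $b$, let $\underline b$ be the least digit with $\Lambda\underline b\equiv\Lambda b\pmod q$. A shift by $\Lambda(b-\underline b)$ consists of at most $\Lambda N$ shifts by $q$. Summing over the $N$ digits, we get
\begin{equation}\label{eq:periodic}
\sum_o\sum_b|P(o+\Lambda b)-P(o+\Lambda\underline b)|\le1/Q .
\end{equation}
For each $o$, the vector $(P(o+\Lambda\underline b))_b$ is a function of $\Lambda b\bmod q$. So it lies in $V$, and $T$ annihilates it. Subtracting it and applying Lemma~\ref{lem:proj} gives
\[
\Pr[o]\,\Gamma(o)\le5\sum_b|P(o+\Lambda b)-P(o+\Lambda\underline b)| .
\]
Thus $\E\Gamma\le5/Q$ by~\eqref{eq:periodic}, and $\E\Gamma^2\le25/Q$.
\end{proof}

\paragraph{The Hard Streams}
Put $\rho=480\alpha$. A gadget \emph{fits} if $\rho N\le1$ and $3\Lambda N+kQ\le Z$. Type 0 always fits. Fix a gadget that fits.

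Let $m'=\lfloor m/2\rfloor$, and give each ID $i\in[m']$ a twin $i^*=i+m'$. For each $i\in[m']$, draw $u_i$ and $v_i$ uniformly from $\{0,\ldots,N-1\}$, and draw $x_i^1,\ldots,x_i^k$ uniformly from $\{0,\ldots,Q-1\}$. All these draws are independent. Write $W_i=(u_i,v_i,x_i^1,\ldots,x_i^k)$, and let $o_i$ and $b_i$ be the base and the digit of $\sum_jx_i^j$. The stream begins with $k+2$ phases of fixed length, each of which runs through all $i\in[m']$.
\begin{itemize}
\item The $u$-phase sends $N$ updates of value $\Lambda$ for each $i$. The first $u_i$ of them go to $i$ and the others go to $i^*$.
\item The $v$-phase sends $(i,\Lambda v_i)$.
\item For $j=1,\ldots,k$, the $x^j$-phase sends $(i,x_i^j)$.
\end{itemize}
Let $M_0,\ldots,M_{k+1}$ be the memory states after these phases, and let $\Pi=(\omega,M_0,\ldots,M_{k+1})$.

The last phase depends on two disjoint sets $F,A\subseteq[m']$ of the same size $n$. We call them the \emph{filler} and the \emph{active} IDs.
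\begin{itemize}
\item For $i\notin F\cup A$, it sends two updates that return the counts of $i$ and $i^*$ to zero.
\item For $i\in F$, it sends $(i,1)$.
\item For $i\in A$, it sends $\bigl(i,\,-o_i-\Lambda(r_i+N\kappa_i)\bigr)$. Here $\kappa_i$ is uniform on $\{0,1,2\}$, and $r_i=(u_i+v_i+\tilde b_i)\bmod N$.
\end{itemize}
The digit $\tilde b_i$ is drawn in one of two ways:
\[
\text{case 0: }\ \Pr[\tilde b_i=b']=\frac1N,\qquad\quad
\text{case 1: }\ \Pr[\tilde b_i=b'\mid b_i]=\frac1N+\rho\,T(b_i,b').
\]
The second is a distribution because $\rho N\le1$. Each $\kappa_i$ and each $\tilde b_i$ is drawn with fresh coins. The stream is $Z$-bounded and has length at most $mZ$.

Let $\Xi$ consist of $\Pi$, the $W_i$ for $i\notin F\cup A$, and the pairs $(o_i,\kappa_i)$ for $i\in A$. The law of $\Xi$ is the same in both cases. Let $\mathcal P_0$ and $\mathcal P_1$ be the laws of $(\Xi,(r_i)_{i\in A})$ in the two cases. The last phase and the output of the algorithm can be simulated from this pair. Put
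\[
n_0=\bigl\lceil\max\{\beta/\alpha,\ \alpha^{-2}\ln(1/\delta)\}\bigr\rceil .
\]

\begin{lemma}\label{lem:test}
If the algorithm is $(\alpha,\beta,\delta)$-accurate and $n\ge n_0$, then $\KL(\mathcal P_1\|\mathcal P_0)\ge\frac1{20}\ln(1/\delta)$.
\end{lemma}

\begin{proof}
The filler IDs and the twins of $F\cup A$ end with positive counts. So $D$ equals $4n$ minus the number of active IDs with count zero. An active ID ends with count $\Lambda(u_i+v_i+b_i-r_i-N\kappa_i)$. This is zero exactly when $\tilde b_i=b_i$ and $\kappa_i=\lfloor(u_i+v_i+b_i)/N\rfloor$. These events are independent over $i$. Each has probability $1/(3N)$ in case 0. By Lemma~\ref{lem:proj}, its probability in case 1 is larger by at least $\rho/6\ge20\alpha$.

By Hoeffding's inequality, $D$ is within $4\alpha n$ of its mean except with probability $2e^{-32\alpha^2n}\le\delta/4$. The error of the algorithm is at most $4\alpha n+\beta\le5\alpha n$ except with probability $\delta$. So a threshold on the output identifies the case, with error probability at most $\delta'=5\delta/4$ in each case. By data processing, and since $\delta\le1/3$,
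\[
\KL(\mathcal P_1\|\mathcal P_0)\ge(1-2\delta')\ln\frac{1-\delta'}{\delta'}\ge\frac16\ln\frac7{15\delta}\ge\frac1{20}\ln\frac1\delta .\qedhere
\]
\end{proof}

\paragraph{Lower Bounds from Retained Information}
For $i\notin F$, let $W_{\mathrm{rest}}$ denote all the $W_l$ with $l\notin F\cup\{i\}$. Define
\[
\IC(F,i)=I(v_i;\Pi\mid W_{\mathrm{rest}})+\frac1k\sum_{j=1}^kI(x_i^j;\Pi\mid W_{\mathrm{rest}}),
\]
where the second term is omitted if $k=0$.

We use the following \emph{product structure}. Given $\omega$, the joint probability of the inputs and of $M_0,\ldots,M_{k+1}$ has one factor for each phase. That factor involves only the input of the phase and the recorded states just before and after it. So the vectors $u,v,x^1,\ldots,x^k$ are independent given $\Pi$. The conditional law of each depends only on $\omega$ and those states; for $u$, it depends only on $(\omega,M_0)$. Conditioning further on some of the $W_l$ conditions each vector on its own coordinates, so the vectors remain independent.

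\begin{lemma}\label{lem:product}
If the algorithm is $\eps$-pan-private, then
\[
\KL(\mathcal P_1\|\mathcal P_0)\le75\rho^2\eps^2\sum_{i\in A}\min\Bigl\{1,\ \frac{8\IC(F,i)}{\ln Q}\Bigr\}.
\]
\end{lemma}

\begin{proof}
In case 0 the vector $(r_i)_{i\in A}$ is uniform and independent of $\Xi$. For $i\in A$, put $\mathcal G_i=(\Pi,W_{\mathrm{rest}})$. With all entropies taken in case 1,
\begin{align}
\KL(\mathcal P_1\|\mathcal P_0)&=\sum_{i\in A}\bigl(\ln N-H(r_i\mid\Xi,(r_l)_{l\in A,\,l<i})\bigr)\notag\\
&\le\sum_{i\in A}\bigl(\ln N-H(r_i\mid\mathcal G_i,o_i)\bigr).\label{eq:chain}
\end{align}
To see the inequality, add $W_{\mathrm{rest}}$ to the conditioning, which can only lower the entropy. Every conditioning variable other than $(\mathcal G_i,o_i)$ is then generated from $W_{\mathrm{rest}}$ and fresh coins that $r_i$ does not use, so it can be dropped.

Fix $i$ and a value of $\mathcal G_i$. By the product structure, $u_i,v_i,x_i^1,\ldots,x_i^k$ are now independent. Let $P_u$ and $P_v$ be the conditional laws of $u_i$ and $v_i$, and let $d_0=\KL(P_v\|U)$. Define $\bar d$ and $\Gamma$ as in Lemma~\ref{lem:smooth}, from the conditional laws of the $x_i^j$. Since $W_i$ is uniform and independent of $W_{\mathrm{rest}}$, the mean of $d_0+\bar d$ over $\mathcal G_i$ is $\IC(F,i)$.

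Two $u$-phases that differ only in $u_i$ are neighbors, because they differ by moving updates between $i$ and $i^*$. So a change of $u_i$ changes the law of $(\omega,M_0)$ by a factor of at most $e^\eps$. This stays true after averaging over $(u_l)_{l\in F}$. By Bayes' rule, all values of $NP_u$ lie in $[e^{-\eps},e^\eps]$ almost surely. Hence
\begin{equation}\label{eq:private}
\chi^2(P_u)\le(e^\eps-1)^2\le3\eps^2 .
\end{equation}

Now condition on $o_i$ as well. This affects only the $x_i^j$. So $u_i$, $v_i$ and $\tilde b_i$ are independent, and the first two still have laws $P_u$ and $P_v$. Every nontrivial Fourier coefficient of the law of $\tilde b_i$ has absolute value at most $\rho\Gamma(o_i)$. The conditional law $P_r$ of $r_i$ is the convolution of these three laws on $\mathbb Z_N$. By~\eqref{eq:chi} and~\eqref{eq:pinsker},
\begin{align}
\KL(P_r\|U)&\le\sum_{j\ne0}|\hat P_u(j)|^2\,|\hat P_v(j)|^2\,\rho^2\Gamma(o_i)^2\notag\\
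&\le\chi^2(P_u)\cdot\min\{1,2d_0\}\cdot\rho^2\Gamma(o_i)^2 .\label{eq:three}
\end{align}
There is no loss of a factor $N$ here, because privacy bounds the sum of $|\hat P_u(j)|^2$ over all $j\neq0$ at once.

By~\eqref{eq:private} and Lemma~\ref{lem:smooth}, the average of~\eqref{eq:three} over $o_i$ is at most
\[
75\rho^2\eps^2\min\{1,2d_0\}\min\Bigl\{1,\frac{8\bar d}{\ln Q}+\frac2Q\Bigr\}
\le75\rho^2\eps^2\min\Bigl\{1,\frac{8(d_0+\bar d)}{\ln Q}\Bigr\}.
\]
Average over $\mathcal G_i$ and substitute in~\eqref{eq:chain}.
\end{proof}

Let $J_n$ be the average of $\IC(F,i)$ over all $F\subseteq[m']$ of size $n$ and all $i\in[m']\setminus F$. The first $k+2$ phases do not depend on $n$, so one memory must serve every $n$ at once.

\begin{lemma}\label{lem:budget}
If the algorithm has $s$ bits of memory, then $\sum_{n=0}^{m'-1}J_n\le2s\ln2$.
\end{lemma}

\begin{proof}
Let $i_1,\ldots,i_{m'}$ be any ordering of $[m']$. For $F=\{i_1,\ldots,i_n\}$ and $i=i_{n+1}$, the product structure gives
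\[
I(v_i;\Pi\mid W_{\mathrm{rest}})=I(v_{i_{n+1}};\Pi\mid v_{i_{n+2}},\ldots,v_{i_{m'}}).
\]
By the chain rule, these terms sum over $n$ to $I(v;\Pi)$. The vector $v$ is independent of $(\omega,M_0)$, and its law given $\Pi$ depends only on $(\omega,M_0,M_1)$. So $I(v;\Pi)=I(v;M_1\mid\omega,M_0)\le s\ln2$. The same argument applies to each $x^j$, and hence to their average. Finally, average over all orderings.
\end{proof}

\begin{theorem}\label{thm:lower}
If $m\ge4n_0$, then every $\eps$-pan-private, $(\alpha,\beta,\delta)$-accurate algorithm uses $\Omega\bigl(K\lambda\ln(m/(4n_0))\bigr)$ bits of memory, even on streams of length at most $mZ$.
\end{theorem}

\begin{proof}
Take a gadget that fits and an integer $n$ with $n_0\le n\le m/4$. Combine Lemmas~\ref{lem:test} and~\ref{lem:product}, and average over all choices of $F$ and $A$. This gives
\[
\frac1{20}\ln\frac1\delta\le\frac{600\rho^2\eps^2\,nJ_n}{\ln Q},
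\]
so $J_n=\Omega(K\ln Q/n)$. Summing over $n$ and applying Lemma~\ref{lem:budget}, we obtain
\[
s=\Omega\Bigl(K\ln Q\,\ln\frac m{4n_0}\Bigr).
\]

It remains to choose the gadget. For types 1 and 2 we have $3\Lambda N+kQ\le10\Lambda^2N^4Q^5$.
\begin{itemize}
\item Type 1 fits if $160(Q!)^2Q^5\le Z$. Once $Z$ exceeds an absolute constant, this allows $Q=\lfloor\sqrt{\log Z}\rfloor\ge16$. Then $\ln Q=\Omega(\log\log Z)$.
\item Type 2 fits if $10Q^{21}\le Z$ and $480\alpha Q^4\le1$. Once $\min\{Z,1/\alpha\}$ exceeds an absolute constant, this allows a $Q\ge16$ with $\ln Q=\Omega(\log\min\{Z,1/\alpha\})$.
\end{itemize}
Since $\lambda\le\log\min\{Z,1/\alpha\}+\log\log Z$, one of these choices gives $\ln Q=\Omega(\lambda)$ unless $\lambda=O(1)$. In that case we use type 0.
\end{proof}

In the range of Theorem~\ref{thm:main} we have $n_0\le2\beta/\alpha$ and $\alpha m/\beta\ge16$, so $\ln(m/(4n_0))=\Omega(\log(\alpha m/\beta))$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore prove Theorem~\ref{thm:main}. For small $\eps$, the same lemmas show that the smallest $\beta$ allowed there is optimal up to a constant factor.

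\begin{cor}
There is a constant $\eps_0>0$ such that, if $\eps\le\eps_0$ and $K\le m$, then every $\eps$-pan-private, $(\alpha,\beta,\delta)$-accurate algorithm has $\beta=\Omega(\alpha K)$, whatever its memory.
\end{cor}

\begin{proof}
If $4n_0>m$, then $n_0>K/4$. Otherwise, Lemmas~\ref{lem:test} and~\ref{lem:product} with $n=n_0$ and the type 0 gadget give $75\rho^2\eps^2n_0\ge\frac1{20}\ln(1/\delta)$. In both cases $n_0=\Omega(K)$. On the other hand, $n_0\le\beta/\alpha+2\eps^2K$.
\end{proof}

\section{Extensions}\label{sec:ext}

We show that the memory lower bound survives a weaker privacy requirement, and that most of it survives a restriction on the streams.

\subsection{Approximate Privacy}

\begin{theorem}
Theorem~\ref{thm:lower}, and hence Theorem~\ref{thm:main}, also holds for $(\eps,\zeta)$-pan-private algorithms with $\zeta\le\eps/(1000m)$.
\end{theorem}

\begin{proof}
Privacy was used only in~\eqref{eq:private}. Fix $W_{\mathrm{rest}}$. Let $\mathcal M_w$ be the law of $(\omega,M_0)$ given $u_i=w$, and let $\mathcal M$ be the average of these laws. Then $NP_u(w)$ is the density of $\mathcal M_w$ with respect to $\mathcal M$, and these two laws satisfy the $(\eps,\zeta)$ inequality in both directions.

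Apply that inequality to the event that the density exceeds $e^{2\eps}$. It shows that this event has $\mathcal M$-probability at most $\zeta/(e^{2\eps}-e^\eps)\le\zeta/\eps$. Similarly, the density is below $e^{-2\eps}$ with probability at most $\zeta/(1-e^{-\eps})\le2\zeta/\eps$. So, except with probability $3N\zeta/\eps$, we have $\chi^2(P_u)\le(e^{2\eps}-1)^2\le41\eps^2$.

On the exceptional event $\chi^2(P_u)\le N$, so~\eqref{eq:three} is at most $25\rho^2N$. Thus Lemma~\ref{lem:product} holds with $1025$ in place of $75$, and with an extra additive term $75n\rho^2N^2\zeta/\eps$. Since $\rho N\le1$ and $n\le m/4$, this term is less than $1/40$. That is less than half the bound of Lemma~\ref{lem:test}, so the proof of Theorem~\ref{thm:lower} goes through.
\end{proof}

\subsection{Nonnegative Counts}

\begin{theorem}
Suppose that accuracy and privacy are required only on $Z$-bounded streams whose counts are never negative. Then Theorem~\ref{thm:lower} holds with $\log\log Z$ in place of $\lambda$.
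\end{theorem}

\begin{proof}
Use only gadgets of types 0 and 1, so that $N=2$. Change the last update of an active ID to $(i,-o_i+\Lambda r_i)$. Its final count is then $\Lambda(u_i+v_i+b_i+r_i)$, which lies in $[0,4\Lambda]$. It is zero exactly when $u_i=v_i=b_i=\tilde b_i=0$. The probability of this event is larger in case 1 than in case 0 by $\rho\Pr[b_i=0]/8$.

For type 0 we have $b_i=0$. For type 1, apply~\eqref{eq:periodic} to uniform shares. It gives $|\Pr[b_i=0]-\Pr[b_i=1]|\le1/Q$, so $\Pr[b_i=0]\ge1/3$. The gap is thus at least $\rho/24=20\alpha$, which is what the proof of Lemma~\ref{lem:test} needs. Lemmas~\ref{lem:product} and~\ref{lem:budget} are unchanged.
\end{proof}

So Algorithm~\ref{alg} is also optimal for nonnegative counts whenever $Z=O(1)$ or $1/\alpha\le(\log Z)^{O(1)}$.

\section{Concluding Remarks}\label{sec:concl}

Mir et al.~\cite{MMNW} showed that there is a limit to the accuracy that memory can buy for pan-private distinct counts. We have determined how much memory it takes to reach that limit in the turnstile model. The answer has three factors, and each corresponds to one feature of Algorithm~\ref{alg}: it has $\Theta(\log(\alpha m/\beta))$ levels, $\Theta(K)$ counters per level, and $O(\lambda)$ bits per counter. No algorithm, linear or not, can improve on their product by more than a constant factor.

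Our proofs leave two questions. The first is whether the term $\log(1/\alpha)$ is still needed when counts are never negative. The second is how the memory behaves when $\zeta$ is much larger than $\eps/m$, where sampling alone starts to provide some privacy.

\begin{thebibliography}{99}

\bibitem{AGHP} N.~Alon, O.~Goldreich, J.~H{\aa}stad and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures \& Algorithms}, 3(3), 1992.

\bibitem{BCJM} V.~Balcer, A.~Cheu, M.~Joseph and J.~Mao. Connecting robust shuffle privacy and pan-privacy. In \emph{SODA}, 2021. arXiv:2004.09481.

\bibitem{BJKS} Z.~Bar-Yossef, T.~S.~Jayram, R.~Kumar and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 68(4), 2004.

\bibitem{BR} M.~Bellare and J.~Rompel. Randomness-efficient oblivious sampling. In \emph{FOCS}, 1994.

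\bibitem{DSWZ} I.~Dinur, U.~Stemmer, D.~P.~Woodruff and S.~Zhou. On differential privacy and adaptive data analysis with bounded space. In \emph{EUROCRYPT}, 2023. arXiv:2302.05707.

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{dwork-pan} C.~Dwork, M.~Naor, T.~Pitassi, G.~N.~Rothblum and S.~Yekhanin. Pan-private streaming algorithms. In \emph{ICS}, 2010.

\bibitem{ELM} A.~Epasto, X.~Lyu and P.~Manurangsi. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209, 2026.

\bibitem{HLPS} U.~Hadar, J.~Liu, Y.~Polyanskiy and O.~Shayevitz. Communication complexity of estimating correlations. In \emph{STOC}, 2019.

\bibitem{HTC} J.~Hehir, D.~Ting and G.~Cormode. Sketch-Flip-Merge: Mergeable sketches for private distinct counting. In \emph{ICML}, 2023. arXiv:2302.02056.

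\bibitem{KNW} D.~M.~Kane, J.~Nelson and D.~P.~Woodruff. An optimal algorithm for the distinct elements problem. In \emph{PODS}, 2010.

\bibitem{MMPRTV} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar and S.~Vadhan. The limits of two-party differential privacy. In \emph{FOCS}, 2010.

\bibitem{MMNW} D.~Mir, S.~Muthukrishnan, A.~Nikolov and R.~N.~Wright. Pan-private algorithms: When memory does not help. arXiv:1009.1544, 2010.

\bibitem{MMNW11} D.~Mir, S.~Muthukrishnan, A.~Nikolov and R.~N.~Wright. Pan-private algorithms via statistics on sketches. In \emph{PODS}, 2011.

\bibitem{NRS} K.~Nissim, S.~Raskhodnikova and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.

\bibitem{PS} R.~Pagh and N.~M.~Stausholm. Efficient differentially private $F_0$ linear sketching. In \emph{ICDT}, 2021. arXiv:2001.11932.

\bibitem{Viola} E.~Viola. The communication complexity of addition. \emph{Combinatorica}, 35(6), 2015.

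\bibitem{WY} D.~P.~Woodruff and G.~Yang. Separating $k$-player from $t$-player one-way communication, with applications to data streams. In \emph{ICALP}, 2019. arXiv:1905.07135.

\end{thebibliography}

\end{document}
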